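# A Pathwise Analysis of Adaptive Stratified Sampling for Differentiable Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study LMC-UCB, the algorithm of Carpentier and Munos for integrating a differentiable function with a fixed number of evaluations. We give a short proof that its pseudo-risk is close to that of the oracle stratification. The proof uses no concentration inequality and holds for every position of the samples. It shows that each sub-stratum contributes at most about the same amount, and then counts the sub-strata. The original statements are false in some parameter ranges, as we show by counterexamples. We prove them, with their rates and constants, under hypotheses that exclude these ranges. A change of tuning extends the finite-sample rate to every dimension and every number of strata.

## 1 Introduction

The problem studied here is to estimate the integral of a differentiable function $f:[0,1]^d\to\mathbb R$ from $n$ evaluations.

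Haber [6] cut the domain into $n$ equal cubes and drew one uniform point in each. Linearizing $f$ on each cube shows that the mean squared error is of order $n^{-1-2/d}$; see [3] for smoother functions. The constant improves if smaller cubes are used where $\nabla f$ is large, but these regions must be learned. For a fixed stratification, learning the allocation is the subject of [5, 2].

Carpentier and Munos [1] proposed the two-stage algorithm LMC-UCB. Their main result says that it nearly attains the oracle constant, asymptotically (their Theorem 1) and for finite $n$ (their Theorems 2 and 3). Their proof, the only one we know, has three parts. It applies a deviation bound for empirical standard deviations [7]. It compares the resulting allocation with the oracle proportions. It then substitutes these proportions into the risk, using Borel–Cantelli and Fatou for the limit and a separate seven-step computation for finite $n$.

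**Contributions:** We replace this analysis with one deterministic inequality, Lemma 3.

- The first-stage sample is itself stratified, so the triangle inequality already controls its standard deviation. No probabilistic argument is needed.
- We bound the contribution of one sub-stratum and multiply by $n$. We never introduce the oracle proportions or divide by a true local variance. The asymptotic and finite-sample results follow from the same lemma.
- The three theorems of [1] cannot be proved exactly as printed. Our Theorems 1 and 3 state them with additional hypotheses, and Proposition 1 shows that none of these hypotheses can be dropped.

Equalizing local errors is a classical idea in adaptive approximation; see de Boor [4]. Plaskota, Przybyłowicz and Stępień [8] use it in the asymptotic analysis of other Monte-Carlo methods in dimension one. They also estimate local variations deterministically, by divided differences, and point out the difficulty caused by zeros of the derivative. Our proofs use no result from the papers cited.

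Section 2 fixes notation and Section 3 discusses the benchmark. Section 4 recalls the algorithm and states the key inequality. Section 5 contains the theorems. Appendices A and B give the proof, Appendix C compares constants with those of [1], and Appendix D gives the counterexamples.

## 2 Setting

Throughout, $f$ is differentiable with bounded gradient. We write
$$p=\frac d{d+1},\qquad q=1+\frac2d=\frac2p-1,\qquad g(x)=\frac{\|\nabla f(x)\|_2}{\sqrt{12}},\qquad \Sigma=\|g\|_p^2,$$
where $\|g\|_p=(\int_{[0,1]^d} g^p)^{1/p}$. The number $\Sigma$ is the oracle constant of [1].

Let $Q$ be a cube of side $\ell$ and volume $|Q|$. Let $\sigma(Q)$ be the standard deviation of $f(U)$ for $U$ uniform on $Q$, and set
$$\tau(Q)=\sigma(Q)/\ell,\qquad v_Q=n|Q|.$$

The domain is divided into $K\le n$ equal cubic *strata* $\Omega_k$ of side $h=K^{-1/d}$. An algorithm refines them into a partition $\mathcal N$ of cubic *sub-strata*. It returns $\sum_{Q\in\mathcal N}|Q|f(U_Q)$, with $U_Q$ drawn uniformly in $Q$. Its *pseudo-risk* and *pseudo-regret* are
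$$L_n=\sum_{Q\in\mathcal N}|Q|^2\sigma(Q)^2,\qquad R_n=L_n-\Sigma n^{-q}.$$
This is the pseudo-risk used in the proofs of [1], whose Equation 1 misprints the weight $w_k/S_k$ as $w_{k,i}/S_k$. Since $|Q|\sigma(Q)=|Q|^{1/p}\tau(Q)$, we have
$$n^qL_n=\frac1n\sum_{Q\in\mathcal N}\big(v_Q^{1/p}\tau(Q)\big)^2=\sum_{Q\in\mathcal N}|Q|\,v_Q^q\,\tau(Q)^2.\tag{1}$$

We measure smoothness by
$$\varepsilon(\ell)=\sup_{0<\|y-x\|_\infty\le\ell}\frac{|f(y)-f(x)-\langle\nabla f(x),y-x\rangle|}{\|y-x\|_\infty},\qquad \varepsilon=\varepsilon(h).$$
If $\nabla f$ is continuous, then $\varepsilon\to0$ as $K\to\infty$, by uniform continuity.

## 3 Discussion of the oracle benchmark

### 3.1 A lower bound on the pseudo-risk

**Lemma 1.** *For every cube $Q$ of side $\ell$ and every $x\in Q$,*
$$|\tau(Q)-g(x)|\le\varepsilon(\ell).\tag{2}$$
*If $N$ cubes of side at most $h$ partition a set $E$, then*
$$\sum_Q|Q|^2\sigma(Q)^2\ \ge\ N^{-q}\Big(\int_Eg^p-\varepsilon^p\Big)_+^{2/p}.\tag{3}$$

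The proof is in Appendix A.

### 3.2 An intuition: equal contributions

Suppose that $f$ is affine on each sub-stratum, so that $\tau=g$. If $v_Q=(\|g\|_p/g)^p$ on each $Q$, then there are $n$ sub-strata and each term $v_Q^{1/p}\tau(Q)$ in (1) equals $\sqrt\Sigma$. To analyze an algorithm, it is therefore enough to show that no term is much larger than $\sqrt\Sigma$ and that there are at most $n$ terms.

## 4 The algorithm LMC-UCB

### 4.1 Description

We describe the algorithm with two parameters: a bonus $b>0$ and a first-stage fraction $\rho\in[\rho_0,1]$, where $\rho_0=(K/n)^{1/(d+1)}$. Put $m=\lfloor(\rho n/K)^{1/d}\rfloor$, so that $m\ge\lfloor1/\rho\rfloor\ge1$.

1. Cut each $\Omega_k$ into $m^d$ equal cubes and draw one *pilot point* in each. Let $hs_k$ be the sample standard deviation of the $m^d$ values of $f$, with denominator $m^d-1$. If $m=1$, set $s_k=0$.
2. Compute
$$u_k=s_k+b,\qquad C_k=(n-Km^d)\frac{u_k^p}{\sum_iu_i^p},\qquad S_k=\max\big\{\lfloor C_k^{1/d}\rfloor,\,m\big\}^d.\tag{4}$$
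3. Cut $\Omega_k$ into $S_k$ equal cubes and use one point in each. These cubes form $\mathcal N$.

The algorithm of [1] is exactly the **original tuning**
$$\rho=\rho_0,\qquad b=2L\sqrt{d\log(2K/\delta)}\;m^{-1-d/2},$$
where $L>0$ bounds $\|\nabla f\|_2^2$ and $\delta\in(0,1)$. We also consider the **modified tuning**
$$\rho=\max\{\rho_0,K^{-1/(d+1)}\},\qquad b=\rho^2,$$
which needs neither $L$ nor $\delta$.

### 4.2 Pathwise bounds on the sub-strata

All the bounds below hold for every position of the pilot points in their cubes. Write $\|u\|_p=(K^{-1}\sum_ku_k^p)^{1/p}$. When $\rho\le1/(25d)$, put
$$a=(1-5d\rho)^{-1}\le 5/4.$$

**Lemma 2.** *There are at most $n$ sub-strata, and each satisfies $v_Q\le(1+1/m)^d/\rho$. If $\rho\le1/(25d)$, then for every $x\in\Omega_k$ and every sub-stratum $Q\subset\Omega_k$,*
$$s_k\le a\,(g(x)+\varepsilon),\qquad g(x)\le a\,(s_k+\varepsilon),\tag{5}$$
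$$v_Q\le a/\rho,\qquad v_Q^{1/p}u_k\le a\|u\|_p.\tag{6}$$

**Lemma 3.** *Let $\rho\le1/(25d)$ and $Z=\min\{\|g+\varepsilon+b\|_p,\ \sup g+\varepsilon\}$. If $t>0$ and $v_Q\le1/t$ for all $Q\in\mathcal N$, then*
$$n^qL_n\le(1+t)\,a^6Z^2+18\,\varepsilon^2t^{-q}.$$

By (6), the choice $t=\rho/a$ is always allowed. Both lemmas are proved in Appendix A.

### 4.3 Remarks

**The budget:** Strata with $S_k=m^d$ can keep their pilot points. The number of evaluations is then at most $Km^d+\sum_kC_k=n$.

**The mean squared error:** Drawing fresh points in those strata as well costs at most $\rho n$ further evaluations. In that case $L_n$ is the mean squared error conditional on the pilot points, so our bounds also apply to the unconditional mean squared error.

## 5 Main results

### 5.1 Convergence to the oracle constant

**Theorem 1.** *Let $\nabla f$ be continuous, and let $K\to\infty$, $\rho\to0$ and $b\to0$ as $n\to\infty$. Suppose that either $\nabla f$ vanishes nowhere or $\varepsilon^2\rho^{-q}\to0$. Then $n^qR_n\to0$, uniformly in the pilot points.*

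The proof is in Appendix B.

Theorem 1 of [1] uses the original tuning with $\delta=n^{-2}$, $K\to\infty$ and $K\log^{(d+1)/2}(Kn^2)=o(n)$. These conditions give $\rho\sqrt{\log(Kn^2)}\to0$, hence $\rho\to0$ and $b\to0$. The either/or hypothesis is our addition. For any continuous $\nabla f$, it can be met by letting $\rho$ decrease slowly enough.

### 5.2 Finite-sample bounds under a Taylor assumption

The following combines Assumptions 1 and 2 of [1].

**Assumption 1.** *For all $x,y\in[0,1]^d$,*
$$\|\nabla f(x)\|_2^2\le L,\qquad |f(y)-f(x)-\langle\nabla f(x),y-x\rangle|\le M\|y-x\|_2^2.$$

It implies $\varepsilon(\ell)\le Md\ell$. Put $H=1+L+Md$.

**Theorem 2.** *Under Assumption 1, if $\rho\le1/(25d)$, then*
$$n^qR_n\le H^2\Big(128\,d\rho+40\,h^2\rho^{-q}+4\,(b/H)^p\Big).$$

The proof is in Appendix B. The first term accounts for the pilot stage and for rounding. The second accounts for strata that look flat but contain fine oscillations. The third is the cost of the bonus.

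For non-constant $f$, let $\Gamma=M(L+1)^4(1+3Md/\Sigma)^4$. (For constant $f$, $R_n=0$.) Theorem 2 of [1] asserts that, with probability $1-\delta$,
$$n^qR_n\le\Gamma\Big(650\,d^{3/2}\sqrt{\log(K/\delta)}\,(K/n)^{\frac1{d+1}}+25\,d\,K^{-\frac1{d+1}}\Big).\tag{7}$$
Theorem 3 of [1] asserts, with the same probability, that
$$n^qR_n\le700\,\Gamma d^{3/2}\sqrt{\log(n/\delta)}\;n^{-\frac1{2(d+1)}}\quad\text{when }K=\lfloor n^{1/(2d)}\rfloor^d.\tag{8}$$

**Theorem 3.** *Let Assumption 1 hold with $M\ge1$, and let $n\ge4K$ and $d\le10m$. The following hold for every position of the pilot points.*

1. *With the original tuning and $d\ge2$, (8) holds, and (7) holds whenever $n\le2K^2$.*
2. *With the modified tuning, (7) and (8) hold with no further condition on $d$ or $K$.*

The proof is in Appendix C. One can always replace $M$ by $\max\{M,1\}$. The condition $d\le10m$ is automatic for $d\le10$, and holds in any dimension once $n/K\ge d^{d+1}$.

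### 5.3 Discussion

**The added hypotheses are needed.** Each failure below occurs for every position of the pilot points. It therefore also refutes the corresponding high-probability statement.

**Proposition 1.** *Consider the original tuning.*

- *(a) Without a lower bound on $M$, (7) and (8) are false.*
- *(b) Without a condition relating $m$ to $d$, (7) and (8) are false, even for $M=1$.*
- *(c) For $d=1$, (7) and (8) are false, even for $M=1$ and $n=K^2\to\infty$.*
- *(d) For $d\ge2$, $M=1$ and each $\alpha\in(0,1/2)$, (7) fails along a sequence with $K\asymp n^\alpha$.*
- *(e) For any sequences $K\to\infty$, $\rho\to0$, $b\to0$, with this or any other tuning, some $f$ with continuous gradient and $\|\nabla f\|_2\le1$ has $\limsup n^qR_n=\infty$.*

The proof is in Appendix D.

**Where the original argument fails.** The bound on $C_k$ in the proof of Lemma 3 of [1] requires $d(d+2)\ge2(d+1)$, which excludes $d=1$. The proof of their Theorem 1 applies Fatou's lemma to an upper limit without a dominating function. The proof of their Theorem 2 uses $(1-u)^{-\alpha}\le1+\alpha u$, whereas the reverse inequality holds.

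## Conclusion

The near-optimality of LMC-UCB follows from a triangle inequality and a count of sub-strata. The confidence bonus plays no useful role in the proof, and in dimension one it worsens the rate. The table gives the orders that follow from Theorem 2 for $K\asymp\sqrt n$ and fixed $d,L,M,\delta$.

| Tuning | Dimension | Bound on $n^qR_n$ |
|---|---|---|
| Original | $d\ge2$ | $O(n^{-1/(2(d+1))})$ |
| Original | $d=1$ | $O(n^{-3/16}\log^{1/4}n)$, with sharp exponent |
| Modified | $d\ge1$ | $O(n^{-1/(2(d+1))})$ |

## References

[1] A. Carpentier and R. Munos. Adaptive stratified sampling for Monte-Carlo integration of differentiable functions. *NIPS*, 251–259, 2012. Numbering follows arXiv:1210.5345.

[2] A. Carpentier, R. Munos and A. Antos. Adaptive strategy for stratified Monte Carlo sampling. *J. Mach. Learn. Res.* 16:2231–2271, 2015.

[3] N. Chopin and M. Gerber. Higher-order stochastic integration through cubic stratification. arXiv:2210.01554, 2022.

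[4] C. de Boor. Good approximation by splines with variable knots. In *Spline Functions and Approximation Theory*, Birkhäuser, 1973.

[5] P. Étoré and B. Jourdain. Adaptive optimal allocation in stratified sampling methods. *Methodol. Comput. Appl. Probab.* 12:335–360, 2010.

[6] S. Haber. A modified Monte-Carlo quadrature. *Math. Comp.* 20:361–368, 1966.

[7] A. Maurer and M. Pontil. Empirical Bernstein bounds and sample variance penalization. *COLT*, 2009.

[8] L. Plaskota, P. Przybyłowicz and Ł. Stępień. Monte Carlo integration of $C^r$ functions with adaptive variance reduction: an asymptotic analysis. arXiv:2206.03125, 2022.

# Supplementary Material

## A Proofs of the lemmas

We use two elementary facts. First, $(x+y)^p\le x^p+y^p$ for $x,y\ge0$. Second, the standard deviation is a seminorm, so $|\mathrm{sd}\,X-\mathrm{sd}\,Y|\le\sup|X-Y|$.

### Proof of Lemma 1

Let $T(y)=f(x)+\langle\nabla f(x),y-x\rangle$ and let $U$ be uniform on $Q$. Then $\mathrm{sd}\,T(U)=\ell g(x)$ and $|f(U)-T(U)|\le\ell\varepsilon(\ell)$. This gives (2).

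Hence $g^p\le\tau(Q)^p+\varepsilon^p$ on each of the $N$ cubes. Integrating and applying Hölder's inequality gives
$$\int_Eg^p-\varepsilon^p\le\sum_Q\big(|Q|\sigma(Q)\big)^p\le N^{1-p/2}\Big(\sum_Q|Q|^2\sigma(Q)^2\Big)^{p/2},$$
which is (3). ∎

### Proof of Lemma 2

**Step 1: Counting and rounding.** Since $S_k\le C_k+m^d$, we have $\sum_kS_k\le n$. Moreover $S_k^{1/d}$ is the integer part of $\max\{C_k,\rho n/K\}^{1/d}$ and is at least $m$. Therefore
$$\max\{C_k,\rho n/K\}\le(1+1/m)^dS_k.$$
Using $v_Q=n/(KS_k)$ and $Km^d\le\rho n$, we obtain
$$v_Q\,\max\big\{(1-\rho)(u_k/\|u\|_p)^p,\ \rho\big\}\le(1+1/m)^d.$$
This proves the first assertion. If $\rho\le1/(25d)$, then $1/m\le\frac{25}{24}\rho$. Since $1/p\le2$, Bernoulli's inequality gives
$$\Big(\frac{(1+1/m)^d}{1-\rho}\Big)^{1/p}\le\frac1{1-2d/m-2\rho}\le a,$$
and (6) follows.

**Step 2: The pilot points.** Let $U$ be uniform on $\Omega_k$, and let $U'$ be the pilot point of the first-stage cube containing $U$. Then $U'$ is uniform on the pilot points of $\Omega_k$, so $\mathrm{sd}\,f(U')=hs_k\sqrt{1-m^{-d}}$.

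Take $T$ as above and $\gamma=\sqrt{12d}/m$. Since $\|U'-U\|_2\le\sqrt d\,h/m$,
$$|f(U')-T(U)|\le|f(U')-T(U')|+|T(U')-T(U)|\le h\big(\varepsilon+\gamma g(x)\big).$$
Comparing standard deviations gives
$$(1-1/m)\,s_k\le(1+\gamma)g(x)+\varepsilon,\qquad(1-\gamma)g(x)\le s_k+\varepsilon.$$
These imply (5), because $\gamma+1/m\le5d\rho$. ∎

### Proof of Lemma 3

**Step 1: One sub-stratum.** Let $G=a(\sup g+\varepsilon)$. By (5), every $s_k$ is at most $G$, so
$$\frac{s_k}{u_k}\|u\|_p\le\frac{s_k}{s_k+b}(G+b)\le G.$$
The left side is also at most $\|u\|_p$, which by (5) is at most $a\|g+\varepsilon+b\|_p$. It is therefore at most $aZ$, and (6) gives $v_Q^{1/p}s_k\le a^2Z$ for $Q\subset\Omega_k$.

By (2) and (5), $\tau(Q)\le as_k+3\varepsilon$. Hence
$$v_Q^{1/p}\tau(Q)\le B+3\varepsilon v_Q^{1/p},\qquad\text{where }B=a^3Z.$$

**Step 2: The sum.** Squaring and using $v_Q\le1/t$,
$$\big(v_Q^{1/p}\tau(Q)\big)^2\le B^2+v_Q\big(6B\varepsilon t^{-1/d}+9\varepsilon^2t^{-q}\big)\le B^2+v_Q\big(tB^2+18\varepsilon^2t^{-q}\big).$$
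The last step is $2xy\le x^2+y^2$ with $x=B\sqrt t$ and $y=3\varepsilon t^{-q/2}$. There are at most $n$ sub-strata and $\sum_Qv_Q=n$, so (1) gives the result. ∎

## B Proofs of Theorems 1 and 2

### Proof of Theorem 1

We have $\varepsilon\to0$, $a\to1$ and $Z^2\to\Sigma$. Inequality (3) with $N\le n$ gives $\liminf n^qL_n\ge\Sigma$.

If $\varepsilon^2\rho^{-q}\to0$, Lemma 3 with $t=\rho/a$ gives $\limsup n^qL_n\le\Sigma$.

If $\nabla f$ vanishes nowhere, then $\min g>0$. For large $n$, (5) places all the $u_k$ between two positive constants, and (6) then bounds all the $v_Q$ by a constant. Lemma 3 gives $\limsup n^qL_n\le(1+t)\Sigma$ for every sufficiently small fixed $t>0$. Let $t\to0$. ∎

### Proof of Theorem 2

Apply Lemma 3 with $t=\rho/a$. We have $Z\le H$, $\varepsilon\le Hh$ and $a^q\le a^3\le2$. Also $(1+\rho)a^6-1\le a^6(\rho+30d\rho)\le124d\rho$. Thus
$$n^qR_n\le Z^2-\Sigma+H^2\big(124d\rho+36h^2\rho^{-q}\big).$$
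Since $Z^p\le\Sigma^{p/2}+\varepsilon^p+b^p$, convexity of $x\mapsto x^{2/p}$ gives
$$Z^2-\Sigma\le\tfrac2pZ^{2-p}(\varepsilon^p+b^p)\le4H^2\big(h^p+(b/H)^p\big).$$
Finally $h^p\le\rho+h^2\rho^{-q}$, because $h^p\ge\rho$ implies $h^2\rho^{-q}\ge h^{2-pq}=h^p$. ∎

## C Proof of Theorem 3

**Step 0: Reduction.** Put $\Lambda=\sqrt{2\log(K/\delta)}$. We show that, in all the cases of the theorem,
$$n^qR_n\le25d\,\Gamma\big(\Lambda\rho_0+K^{-1/(d+1)}\big).\tag{9}$$
This implies (7). It also implies (8): there $2^{-d}\sqrt n\le K\le\sqrt n$, so the bracket is at most $(\Lambda+2)n^{-1/(2(d+1))}$.

For both tunings, $\rho$ is at most the bracket in (9). Indeed $\rho\le1$, and $\Lambda\ge1$ when $K\ge2$. Moreover, $\Sigma\le L/12$ and $M\ge1$ give
$$\Gamma\ge(1+L+36Md)^4\ge\max\{37^2H^2,\ 4\cdot36^3d^3L\}.$$

**Step 1: The case $\rho\le1/(25d)$.** With the modified tuning, $h^2\rho^{-q}\le\rho$ and $(b/H)^p\le\rho$. Theorem 2 gives $n^qR_n\le172dH^2\rho$, which implies (9).

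With the original tuning, let $d\ge2$ and $n\le2K^2$. Then $K\ge2$ and $p(1+d/2)\ge1$, so
$$h^2\rho^{-q}=(n/K^2)^{2/d}\rho\le2\rho,\qquad(b/H)^p\le2\sqrt d\,\Lambda/m\le3d\Lambda\rho.$$
Theorem 2 gives $n^qR_n\le220dH^2\Lambda\rho_0$, which implies (9).

In the setting of (8), the condition $n\le2K^2$ is automatic here. Write $K=l^d$, so that $n<(l+1)^{2d}$. Then $(25d)^d\le n/K\le(4l)^d$, hence $l\ge6d$ and $n/K^2\le(1+1/l)^{2d}\le e^{1/3}<2$.

**Step 2: The case $\rho>1/(25d)$.** Comparing $f$ with its value at the center of $Q$ gives $\tau(Q)^2\le dL/12$. By (1) and Lemma 2,
$$n^qL_n\le\frac{dL}{12}(1+1/m)^{d+2}\rho^{-q}\le\frac{625}{12}\,\kappa\,d^3L\rho,\qquad\kappa=(1+1/m)^{d+2}(25d)^{2/d}.$$
If $d\le5$, then $\kappa\le2^7\cdot625$. If $d\ge6$, then $(25d)^{2/d}\le d$, and $d\le10m$ gives $\kappa\le4e^{10}d$. In both cases $\kappa\le89000\,d$. Hence
$$n^qL_n\le100\cdot36^3d^4L\rho\le25d\,\Gamma\rho,$$
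which implies (9). ∎

## D Proof of Proposition 1

We take $L=1$ throughout, and keep $\delta$ fixed in (a)–(d).

**Part (a).** Let $f(x)=x_1$, so that $\varepsilon=0$ and $\Sigma=1/12$. Since $C_k>0$, we have $S_k<C_k+m^d$, and there are fewer than $n$ sub-strata. By (3), $R_n\ge\Sigma((n-1)^{-q}-n^{-q})>0$. But every $M>0$ is admissible, and the right sides of (7) and (8) tend to $0$ with $M$.

**Part (b).** Keep $f(x)=x_1$, and take $M=1$, $n=4^dK/2$ and $d$ large. Then $m=3$. The average of the $C_k$ is below $4^d/2$, so at least half of the strata have $C_k<4^d$ and thus $S_k=3^d$. By (1), $n^qL_n\ge(4/3)^d/48$.

The choice $K=4^d$ satisfies $n\le2K^2$, and $K=3^d$ is the choice in (8). In both cases the claimed bounds are polynomial in $d$.

**A common construction for (c)–(e).** Fix $d$ and let $n\to\infty$. Take $f(x)=\varphi(x_1)$, with $|\varphi'|\le1$ and $\varphi(z)=(z-\frac12)^2$ on $[\frac12,1]$. We call $\{x_1\le\frac12\}$ the left half.

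The proof of (5) involves only the stratum concerned. Applying it to the strata in $\{x_1\ge\frac34\}$ gives $\|u\|_p\gtrsim1$, whatever $\varphi$ is on $[0,\frac12]$. Since $S_k\le\max\{C_k,m^d\}$, it follows that
$$1/v_Q\lesssim\max\{u_k^p,\rho\}\qquad\text{for }Q\subset\Omega_k.\tag{10}$$
We also use that $hs_k$ is at most the oscillation of $f$ on $\Omega_k$.

**Part (c).** Let $d=1$, $\varphi=0$ on $[0,\frac12]$, $M=1$, and $n=K^2$ with $K$ even. On the left half, $u_k=b\gtrsim n^{-3/8}$. By (5), $\|u\|_p\lesssim1$, so (6) gives $v_Q\lesssim n^{3/16}$ there.

The right half therefore contains at most $n(1-cn^{-3/16})$ sub-strata, for some $c>0$. Applying (3) to it, with $\varepsilon\le n^{-1/2}$,
$$n^3L_n\ge(1-cn^{-3/16})^{-3}\big(\Sigma^{1/4}-n^{-1/4}\big)^4.$$
Thus $n^3R_n\gtrsim n^{-3/16}$, whereas (7) and (8) claim $O(n^{-1/4}\sqrt{\log n})$.

**Part (d).** Let $K\asymp n^\alpha$ with $K^{1/d}$ even. Then $h^p/\rho=(n/K^2)^{1/(d+1)}$ grows as a positive power of $n$. Choose $\omega\in4\pi\mathbb N$ with $\omega^{-2}\asymp h\rho^{1/p}$, and set
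$$\varphi(z)=\omega^{-2}(1-\cos\omega z)\quad\text{on }[0,\tfrac12].$$
Then $\varphi'$ is $2$-Lipschitz, so $M=1$ is admissible. Since $\Sigma$ is bounded below, the right side of (7) is $O(h^p)$.

As $d\ge2$, we have $b\lesssim\rho^2\sqrt{\log n}\lesssim\rho^{1/p}$. On the left half, $u_k\le2/(h\omega^2)+b\lesssim\rho^{1/p}$, so $v_Q\gtrsim1/\rho$ by (10).

The sub-strata have side at most $h/m=o(1/\omega)$, and the integral of $g^2$ over the left half is $1/(48\omega^2)$. By (2), the sum of $|Q|\tau(Q)^2$ over this half is $\gtrsim\omega^{-2}$. Its contribution to (1) is therefore
$$\gtrsim\rho^{-q}\omega^{-2}\asymp h^p(h^p/\rho)^{1/d}.$$
By (3) and $1/\omega\lesssim h$, the right half contributes at least $(\Sigma^{p/2}-\omega^{-p}-\varepsilon^p)^{2/p}=\Sigma-O(h^p)$. Hence $n^qR_n/h^p\to\infty$, contradicting (7).

**Part (e).** Set $\varphi(0)=0$ and, for $j\ge1$,
$$\varphi(z)=\frac{1-\cos\omega_jz}{j\omega_j}\quad\text{on }I_j=[2^{-j-1},2^{-j}],\qquad\omega_j\in2^{j+2}\pi\mathbb N.$$
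Both $\varphi$ and $\varphi'$ vanish at the endpoints of $I_j$, and $|\varphi'|\le1/j$ on $I_j$. Thus $\nabla f$ is continuous for every choice of these positive frequencies.

Fix $j$, let $n\to\infty$, and take $\omega_j\sim n^{1/d}$. The strata contained in $\{x_1\in I_j\}$ have total volume tending to $2^{-j-1}$. On them $u_k\le2/(h\omega_j)+b\to0$, because $h\omega_j\sim(n/K)^{1/d}\to\infty$. By (10), $v_Q\to\infty$ uniformly over their sub-strata.

The side of such a sub-stratum is $(v_Q/n)^{1/d}$, so the number of periods it contains tends to infinity. Hence $\sigma(Q)^2\sim1/(2j^2\omega_j^2)$, uniformly. The contribution of these sub-strata to $n^qL_n$ is
$$n^{2/d}\sum_Q|Q|\,v_Q\,\sigma(Q)^2\longrightarrow\infty.$$

These estimates are uniform in the pilot points and in the other frequencies. For each $j$ we can therefore fix $n_j\ge j$ and $\omega_j$ so that this contribution is at least $j$. The resulting function has $\limsup n^qR_n=\infty$. ∎
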